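# The range of validity of the chi-squared convergence diagnostic for categorical draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of Markov chain Monte Carlo (MCMC) draws of a categorical variable can be assessed by testing whether several chains have the same frequency distribution. Deonovic and Smith (2017) proved that, for NDARMA chains, Pearson's statistic divided by a known autocorrelation factor is asymptotically chi-squared when the numbers of categories and chains are fixed. In this paper both numbers may grow and the category probabilities are unrestricted. An explicit condition is shown to be necessary and sufficient for the chi-squared approximation under every serially dependent NDARMA model. With $r$ equally likely categories, $s$ chains and $n$ draws in total, the condition is $rs(r+s)^2=o(n^2)$. For a fixed number of chains the limiting size of the test is also found, and it falls to zero once $r$ passes $n^{2/3}$. Finally, a category-wise estimate of the factor is shown to give a valid test for all $r=o(n)$. It uses no model parameters and has a larger range of validity than the true factor.

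*Keywords:* Categorical time series, test of homogeneity, sparse tables, design effect

## 1 Introduction

Many Bayesian models contain a categorical parameter, such as a subset of predictors, a set of change points, or a number of mixture components. When such a model is fit by MCMC, a natural check is to tabulate the draws by category and chain and to ask whether the chains agree. Successive draws are correlated, so the usual chi-squared test must be adjusted.

These tables are often large. The parameter may have more possible values than there are draws, new values keep appearing as the run is extended, and parallel hardware makes it cheap to run many chains. A limit theorem for a fixed table does not say whether the adjusted test can be trusted in these situations. A test that rejects too rarely is a particular concern, because it lends support to chains that have not converged.

### 1.1 Other methods

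The closest result is Proposition 2.1 of Deonovic and Smith (2017). They consider $s$ independent series from the NDARMA model of Jacobs and Lewis (1983), with a common distribution on $r$ categories. They show that Pearson's statistic $X^2$, divided by a known constant $c$, converges to $\chi^2_{(r-1)(s-1)}$. The result builds on Weiß and Göb (2008) and Weiß (2013). The distribution, $r$ and $s$ are all fixed.

Moore (1982), Gleser and Moore (1983), Tavaré and Altham (1983) and Elsinger (2020) treat other kinds of serial dependence, under which the limit is generally a weighted sum of chi-squared variables. For survey data, Rao and Scott (1981) divide $X^2$ by an average of estimated cell design effects. These results also concern a fixed table.

Growing tables are well studied for independent observations. Morris (1975), Rempała and Wesołowski (2016) and Chang, Li and Qi (2023) give limit theorems for goodness of fit. Cai, Ke and Turner (2024) give a debiased test of homogeneity in which both dimensions grow. Wang and Xu (2022) compare two high-dimensional means under arbitrary covariances, but assume a kurtosis bound that indicators of rare categories violate. None of these results covers serially dependent draws.

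More recent MCMC diagnostics handle large discrete spaces through classifiers (Lambert and Vehtari, 2022) or distance-based maps to the real line (Duttweiler et al., 2024). They do not address the null distribution of $X^2$.

In this paper the range of validity of the NDARMA test is determined and then extended. Section 2.1 gives a necessary and sufficient condition for the test with known $c$. Section 2.2 gives a test with estimated $c$ that is valid under a weaker condition. Section 3 works out examples, and the proofs are in the supplementary material.

## 2 Methods

Let $X_t^{(1)},\dots,X_t^{(s)}$, $s\ge2$, be independent stationary NDARMA series of lengths $n_1,\dots,n_s$. The model is defined in Section 5.1. The series share fixed dependence parameters and, under the null hypothesis, a marginal distribution $\mathbf p=(p_j)$ on a finite or countable set, with all $p_j>0$.

Write $n=\sum_i n_i$ and $m=n/s$. Limits are taken along any sequence of choices of $s$, $(n_i)$ and $\mathbf p$ such that

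- $m\to\infty$, and the ratios $n_i/m$ are bounded away from zero and infinity;
- $n(1-\max_jp_j)\to\infty$, which ensures that at least two categories are seen with probability tending to one.

Let $Y^{(i)}_{tj}$ be the indicator that $X_t^{(i)}=j$. Put $N_j^{(i)}=\sum_tY_{tj}^{(i)}$, $N_j=\sum_iN_j^{(i)}$, $\hat p_j=N_j/n$ and $R=\{j:N_j>0\}$. Pearson's statistic, its degrees of freedom and the autocorrelation factor are
$$
X^2=\sum_{i=1}^s\sum_{j\in R}\frac{n_i(N_j^{(i)}/n_i-\hat p_j)^2}{\hat p_j},\qquad d=(|R|-1)(s-1),\qquad c=1+2\sum_{h\ge1}\rho_h .
$$
Here $\rho_h=\operatorname{corr}(Y^{(i)}_{tj},Y^{(i)}_{t+h,j})$, which does not depend on $j$. One has $c>1$ unless the draws are independent.

Since $d$ is random, a statistic $T$ will be called *asymptotically $\chi^2_d$* if
$$
\sup_x\big|\Pr\{T-d\le x\}-\Pr\{\chi^2_d-d\le x\}\big|\to0,
$$
where, given $d$, the variable $\chi_d^2$ is chi-squared with $d$ degrees of freedom. For a fixed table this is ordinary convergence in distribution.

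The results are stated in terms of the expected counts $\lambda_j=np_j$ and the sums
$$
K=\sum_j\min(\lambda_j,1),\qquad S_0=\sum_{\lambda_j<1}\lambda_j,\qquad S_1=\sum_{\lambda_j\ge1}\frac1{\lambda_j},\qquad S=S_0+S_1 .
$$
The number of observed categories is of order $K$, and $S$ measures the sparseness of the table.

### 2.1 Weiß Procedure

The Weiß procedure of Deonovic and Smith rests on comparing $X^2/c$ with $\chi^2_d$. Its validity is governed by
$$
\Delta=\sqrt{\frac sK}\,\Big(S_1+\sqrt{S_1}+\frac Km\Big)+\min\Big(1,\sqrt{\frac sK}\Big)S_0 .
$$

Every NDARMA draw is a copy of one of a sequence of independent innovations. Call the set of times that copy a given innovation a *cluster*, and let $W$ be the size of the cluster containing time $0$. Then $c=EW$. Define
$$
\psi_0(x)=E\frac{1-e^{-xW}}{W},\qquad \psi_1(x)=E\big[(c-W)e^{-xW}\big],
$$
$$
b(\lambda)=\lambda\int_0^\infty e^{-\lambda\psi_0(x)}\psi_1(x)\,dx,\qquad B=\sum_jb(\lambda_j).
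$$
Lemma 5.5 shows that $B$ is of exact order $S$ when $c>1$, and that $\lambda b(\lambda)\to\operatorname{Var}W$ as $\lambda\to\infty$.

**Proposition 2.1 (Test of Homogeneity, $c$ known).** *Under the null hypothesis the following hold.*

*(a) If $\Delta\to0$, then $X^2/c$ is asymptotically $\chi^2_d$ and its $p$-value is asymptotically uniform.*

*(b) If $c>1$ and $X^2/c$ is asymptotically $\chi^2_d$, then $\Delta\to0$.*

*(c) If $c>1$, $s$ is fixed and $K\to\infty$, then the test with nominal level $\alpha\in(0,1)$ rejects with probability*
$$
1-\Phi\Big(\Phi^{-1}(1-\alpha)+\frac Bc\sqrt{\frac{s-1}{2K}}\Big)+o(1),
$$
*where $\Phi$ is the standard normal distribution function. The same is true if $X^2$ is divided by an estimate of $c$ with error $O_P(n^{-1/2})$.*

For fixed $s$ the condition $\Delta\to0$ is equivalent to $S=o(\sqrt K)$. If $\mathbf p$ is also fixed with finite support, then $S=O(1/n)$ and the limit of Deonovic and Smith is recovered.

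The condition has a simple explanation. The inflation of $X^2$ in category $j$ is the mean cluster size among the draws that fall in $j$. This mean is a ratio, and its bias is about $-b(\lambda_j)$. The biases all have the same sign, which produces the terms $S_0$ and $S_1$ in $\Delta$. The term $\sqrt{S_1}$ comes from fluctuations of the ratios, and $K/m$ comes from clusters cut off at the ends of the chains.

A mean shift of order $\sum_j1/\lambda_j$, and an associated exponent $2/3$, are familiar for likelihood ratio statistics (Williams, 1976; Portnoy, 1988). For Pearson's statistic the shift is created by the dependence, since $b\equiv0$ for independent draws.

### 2.2 Category-wise Procedure

By part (c), an accurate estimate of $c$ does not repair the test. What is needed is an estimate that shares the bias of $X^2$. For a bandwidth $L$, define
$$
\hat D_j=\sum_{i=1}^s\Big(\frac n{n_i}-1\Big)\sum_{|t-t'|\le L}(Y^{(i)}_{tj}-\hat p_j)(Y^{(i)}_{t'j}-\hat p_j),\qquad
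\hat c=\frac1d\sum_{j\in R}\frac{\hat D_j}{N_j},\tag{1}
$$
where $1\le t,t'\le n_i$. Set $X^2/\hat c=0$ if $d=0$ or $\hat c\le0$.

This is a lag-window version of the first-order correction of Rao and Scott (1981). A similar average of autocovariances appears in Weiß (2019). Subtracting $\hat cd$ from $X^2$ deletes pairs of nearby draws, in the spirit of Chen and Qin (2010) and Wang and Shao (2020). The new point is the range in which the chi-squared law results. Let
$$
\tau=\max\big(1,\sqrt{s/K}\big),\qquad \Theta=\frac1K\sum_j\min\Big(\lambda_j,\,1,\,\frac\tau{\lambda_j}\Big).
$$

**Proposition 2.2 (Test of Homogeneity, $c$ unknown).** *Suppose that $L/\log n\to\infty$ and $L^2/m\to0$. Under the null hypothesis, if $\Theta\to0$, then $X^2/\hat c$ is asymptotically $\chi^2_d$ and its $p$-value is asymptotically uniform.*

Since $\Theta\le(S_0+\tau S_1)/K\le\Delta$, this condition is weaker than that of Proposition 2.1. For fixed $s$ it is equivalent to $S=o(K)$. The orders and parameters of the model are not used. The procedure is as follows.

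1. Tabulate the draws and compute $X^2$ and $d$.
2. Choose $L$, for example $L=\lceil m^{1/3}\rceil$ when $s$ is at most a power of $m$, and compute $\hat c$ from Equation 1.
3. Obtain the $p$-value of $X^2/\hat c$ from the $\chi^2_d$ distribution.

## 3 Examples

Suppose first that there are $r\le n$ equally likely categories. Then $K=r$ and $S=S_1=r^2/n$, so
$$
\Delta=\frac{\sqrt{rs}\,(r+s)}n+\sqrt{\frac{rs}n},\qquad \Theta=\frac{\max(r,\sqrt{rs})}n .
$$
The square of the second term of $\Delta$ is at most the first term. Hence $\Delta\to0$ exactly when $rs(r+s)^2=o(n^2)$.

In the DAR(1) model each draw copies its predecessor with probability $\phi$ and is otherwise a new innovation. Here $c=(1+\phi)/(1-\phi)$ and $\operatorname{Var}W=2\phi/(1-\phi)^2$. If $s$ is fixed and $r/n^{2/3}\to a\in(0,\infty)$, the size of the test with known $c$ tends to
$$
1-\Phi\Big(\Phi^{-1}(1-\alpha)+a^{3/2}\,\frac{\phi\sqrt{2(s-1)}}{1-\phi^2}\Big).
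$$

The test can also fail for one fixed distribution. If $p_j\propto\exp(-j^a)$ for $j\ge1$, comparison with an integral gives $K\asymp(\log n)^{1/a}$. It also gives $S\asymp(\log n)^{1/a-1}$ for $a\le1$, and $S=O(1)$ for $a>1$. If $\mathbf p$ has a power-law tail, then $S\asymp K\to\infty$, and for fixed $s$ and $c>1$ the size tends to zero.

The table collects the resulting conditions for $c>1$ and a bandwidth as in Proposition 2.2.

| Setting | $X^2/c$ is valid if and only if | $X^2/\hat c$ is valid if |
|---|---|---|
| $r$ equally likely categories, $s$ fixed | $r=o(n^{2/3})$ | $r=o(n)$ |
| $\mathbf p$ fixed with finite support | $s=o(m^2)$ | $\log s=o(\sqrt m)$ |
| $r$ equally likely categories, any $s$ | $rs(r+s)^2=o(n^2)$ | $r=o(n)$ and $\log s=o(\sqrt m)$ |
| $p_j\propto\exp(-j^a)$, $s$ fixed | $a>1/2$ | $a>0$ |

## 4 Discussion

For dependent NDARMA draws, division by $c$ gives the chi-squared law exactly when $\Delta\to0$. With a fixed number of chains and too many sparse categories the test rejects too rarely, which is the unsafe direction for a convergence diagnostic.

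The loss of power can be total. Let $c>1$, fix $s$, and let each chain be uniform on its own set of $r$ categories, with $r/n\to\infty$. Almost all clusters then have distinct values, so $|R|/n\to E(1/W)$ in probability. Rejection requires $X^2$ to exceed $(1+o_P(1))\,cE(1/W)(s-1)n$. But $X^2\le(s-1)n$, and $cE(1/W)>1$ by Jensen's inequality. Thus chains with no category in common pass the test with probability tending to one.

The category-wise procedure is recommended over the use of $c$ itself, since it needs no parameters and covers more tables. Its condition is not claimed to be necessary, and it does not cover power-law tails. Both propositions concern NDARMA models with fixed dependence parameters. Under general dependence, dividing $X^2$ by a constant need not give a chi-squared limit even for a fixed table.

## 5 SUPPLEMENTARY MATERIAL

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. Except where a subsequence is being considered, they depend only on the dependence parameters and the bounds on $n_i/m$. For large $n$,
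$$
2\le K\le n,\qquad S\le K,\qquad K^2\le nS,\qquad K/m\le\sqrt{sK}\,m^{-1/2}.\tag{2}
$$
The third inequality is Cauchy–Schwarz, because $\min(\lambda,1)^2=\lambda\min(\lambda,1/\lambda)$.

### 5.1 NDARMA Model

Let $\epsilon_t$, $t\in\mathbb Z$, be independent with distribution $\mathbf p$. At each time a choice is made, independently of all other choices and of the innovations. With probability $\phi_h$ one sets $X_t=X_{t-h}$, for $1\le h\le h_1$. With probability $\varphi_h$ one sets $X_t=\epsilon_{t-h}$, for $0\le h\le h_2$. These probabilities sum to one, and $\sum_h\varphi_h>0$.

Following the copies backward gives $X_t=\epsilon_{\iota(t)}$, where $\iota(t)\le t$ depends only on the choices (Jacobs and Lewis, 1983). The clusters are the level sets of $\iota$. It follows that $\rho_h=\Pr\{\iota(h)=\iota(0)\}$, and so $c=EW$.

Let $\mu(w)=\Pr\{W=w\}$. Let $\mu_i(w)$ be the fraction of the times $1,\dots,n_i$ in chain $i$ whose cluster contains exactly $w$ of these times.

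**Lemma 5.1.** *The diameter of the cluster of a given time has an exponential tail, and $\mu(1)>0$. There is $\kappa_0>0$ such that $Ee^{4\kappa_0W}<\infty$ and*
$$
\xi_i=\sum_we^{\kappa_0w}|\mu_i(w)-\mu(w)|
$$
*satisfies $E\xi_i^2\le C/m$ and $E\xi_i^4\le C$.*

*Proof.* Put $h_0=h_1+h_2+1$. Call $h_0$ consecutive times a barrier if an innovation is chosen at each of them. If a barrier starts at $t$, then $\iota(t')>t$ for $t'\ge t+h_0$, while $\iota(t')<t$ for $t'<t$. So no cluster meets both sides of a barrier.

With probability at least $1-Ce^{-\kappa h}$, both $[t-h,t-1]$ and $[t+1,t+h]$ contain barriers. The cluster of $t$ then lies in $[t-h,t+h]$ and is determined by the choices there. This gives the tail bound. If all times in $[-h_0,h_0]$ choose innovations at the same lag, then $W=1$. Hence $\mu(1)>0$.

Let $W_t$ be the size of the whole cluster of $t$. By the preceding localization and the tail bound,
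$$
\big|\operatorname{Cov}(\mathbf 1\{W_t=w\},\mathbf 1\{W_{t+h}=w\})\big|\le C\min(e^{-\kappa|h|},e^{-\kappa w}).
$$
The frequency of $w$ among $W_1,\dots,W_{n_i}$ therefore has mean $\mu(w)$ and variance at most $Ce^{-\kappa w}/n_i$. For small $\kappa_0$, Minkowski's inequality gives the second moment bound for the version of $\xi_i$ based on whole clusters. Counting only observed times changes it by at most
$$
\frac2{n_i}\sum_{t=1}^{n_i}e^{\kappa_0W_t}\,\mathbf 1\{\text{the cluster of }t\text{ leaves }[1,n_i]\},
$$
whose $L^2$ norm is $O(1/n_i)$ by the tail bound. Finally, $\xi_i\le n_i^{-1}\sum_te^{\kappa_0W_t}+Ee^{\kappa_0W}$, which bounds the fourth moment. ∎

Put $\pi_i=n_i/n$ and $a_i=(1/\pi_i-1)/(s-1)$, so that $a_i\asymp1$ and $\sum_i\pi_ia_i=1$. Define
$$
c_i=\sum_ww\mu_i(w),\qquad \bar c=\sum_i\pi_ia_ic_i,\qquad e_n=c-E\bar c .
$$
Counting pairs of times gives $c-Ec_i=n_i^{-1}\sum_{h\in\mathbb Z}\min(|h|,n_i)\rho_h$. Together with Lemma 5.1 and the independence of the chains, this yields
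$$
\kappa(c-1)/m\le e_n\le C/m,\qquad \operatorname{Var}\bar c\le C/n.\tag{3}
$$

Let $\xi^2=s^{-1}\sum_i\xi_i^2$. Lemma 5.1 gives $E\xi_i^3\le Cm^{-1/2}$, so the event
$$
\Omega_n=\Big\{\xi^2\le m^{-3/4},\ \ s^{-1}\sum_i\xi_i^3\le1\Big\}
$$
has probability tending to one. **From now on all probabilities are conditional on $\Omega_n$.** This does not affect the propositions. The number $e_n$ keeps its value, and (3) with Cauchy–Schwarz gives
$$
\|\bar c-c+e_n\|_2\le Cn^{-1/2},\qquad E(\bar c-c+e_n)=o(n^{-1/2}).\tag{4}
$$

Let $\mathcal G$ be generated by the choices, and write $E_{\mathcal G}$ and $\operatorname{Var}_{\mathcal G}$ for conditional moments. Index the observed clusters of all chains by $k=1,\dots,M$. Cluster $k$ lies in chain $i(k)$, contains $w_k$ observed times, and has value $\epsilon_k$. Given $\mathcal G$, the $\epsilon_k$ are independent with distribution $\mathbf p$. With $I_{kj}=\mathbf 1\{\epsilon_k=j\}$,
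$$
N_j=\sum_kw_kI_{kj},\qquad \sum_kw_k=n,\qquad M=n\{E(1/W)+O(\xi)\}\ge\kappa n .
$$

Put $\omega_k=e^{\kappa_0w_k}$. Let $\gamma_{kk'}=s$ if $i(k)=i(k')$, and $\gamma_{kk'}=1$ otherwise. The sum of $\omega_k$ over chain $i$ is at most $Cm(1+\xi_i)$. Hence, for $\nu=1,2,4$,
$$
\sum_k\omega_k\le Cn,\qquad \sum_{k,k'}\omega_k\omega_{k'}\gamma_{kk'}^\nu\le Cs^{\nu-1}n^2,\qquad \sum_k\omega_k\Big(\sum_{k'}\omega_{k'}\gamma_{kk'}\Big)^2\le Cn^3.\tag{5}
$$

### 5.2 Proof of Proposition 2.1

The statistic is split into a part from pairs of distinct clusters and a part from single clusters. The first part gives the chi-squared fluctuations and the second gives the bias. Two moment bounds are needed first.

**Lemma 5.2.** *Given $\mathcal G$, let $F_j$ be a function of $(I_{kj})_{k\le M}$, with absolutely summable means and variances. Then $\operatorname{Var}_{\mathcal G}\sum_jF_j\le2\sum_j\operatorname{Var}_{\mathcal G}F_j$.*

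*Proof.* It suffices to treat finitely many $F_j$. For finitely supported $(x_j)$,
$$
\operatorname{Var}_{\mathcal G}\sum_jx_jI_{kj}=\tfrac12\sum_{j\ne j'}p_jp_{j'}(x_j-x_{j'})^2\le2\sum_jx_j^2p_j(1-p_j).
$$
So the correlation matrix $\mathbf P$ of $(I_{kj})_j$ satisfies $\mathbf P\preceq2\mathbf I$. By the Schur product theorem its entrywise powers satisfy
$$
2\mathbf I-\mathbf P^{\circ h}=(2\mathbf I-\mathbf P)\circ\mathbf P^{\circ(h-1)}\succeq0,\qquad h\ge1 .
$$
Expand $F_j$ in the orthonormal products $\prod_{k\in\mathcal K}(I_{kj}-p_j)/\sqrt{p_j(1-p_j)}$, for $\mathcal K\subseteq\{1,\dots,M\}$. Let $x_{\mathcal K}$ be the vector, over $j$, of the coefficients of $\mathcal K$. The variance of the sum is
$$
\sum_{\mathcal K\neq\emptyset}x_{\mathcal K}^\intercal\mathbf P^{\circ|\mathcal K|}x_{\mathcal K}\le2\sum_{\mathcal K\neq\emptyset}\|x_{\mathcal K}\|^2=2\sum_j\operatorname{Var}_{\mathcal G}F_j .\qquad∎
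$$

Let $f_j=1/N_j$ if $N_j>0$ and $f_j=0$ otherwise. Put $g_j=f_j-\mathbf 1\{\lambda_j\ge1\}/\lambda_j$. Consider $\mathcal G$-measurable coefficients with $|\beta_k|\le Cw_k^2$ and $|A_{kk'}|\le Cw_kw_{k'}\gamma_{kk'}$, where $A$ is symmetric with zero diagonal. Define
$$
\Lambda_j(\beta)=\sum_k\beta_k(I_{kj}-p_j),\qquad Q_j(A)=\sum_{k,k'}A_{kk'}(I_{kj}-p_j)(I_{k'j}-p_j),\qquad U(A)=\sum_jQ_j(A)f_j .
$$

**Lemma 5.3.** *For such coefficients:*

*(i) $E_{\mathcal G}Q_j^2\le2p_j^2\sum_{k,k'} A_{kk'}^2\le Cs\lambda_j^2$, and $E_{\mathcal G}(Q_jg_j)^2\le Cs\min(\lambda_j,1/\lambda_j)$.*

*(ii) $E_{\mathcal G}\Lambda_j^2\le C\lambda_j$ and $E_{\mathcal G}(\Lambda_j^2f_j)\le C\min(\lambda_j,1)$. If $\lambda_j\ge1$, then $E_{\mathcal G}(\Lambda_jg_j)^2\le C\lambda_j^{-2}$.*

*(iii) $E_{\mathcal G}U(A)=\sum_{k,k'}A_{kk'}F(w_k,w_{k'})$ for a $\mathcal G$-measurable function $F$ with $|F(w,w')|\le Cww'S/n^2$.*

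*Proof.* The index $j$ is dropped. The first bounds in (i) and (ii) follow from independence and (5). They imply the other bounds when $\lambda<1$, since $0\le f\le1$.

Let $\lambda\ge1$ and $x=\kappa_0/(2\sqrt\lambda)$. Then
$$
g^2\le C\lambda^{-3}\cosh\{x(N-\lambda)\},\qquad f\le C\lambda^{-1}\cosh\{x(N-\lambda)\}.\tag{6}
$$
Indeed, if $N\ge\lambda/2$, then $g^2\le4(N-\lambda)^2/\lambda^4$ and $f\le2/\lambda$. If $N<\lambda/2$, then $f,|g|\le1$ and the hyperbolic cosine is at least $\kappa\lambda^3$.

Tilt the conditional law by $e^{\pm x(N-\lambda)}$. The normalizing constant is at most $\exp(px^2\sum_kw_k^2e^{\kappa_0w_k/2})\le C$. Under the tilted law the $I_k$ are independent with means $q_k=p+\delta_k$, where
$$
q_k\le pe^{\kappa_0w_k/2},\qquad |\delta_k|\le pxw_ke^{\kappa_0w_k/2}.
$$
Write $I_k-p=(I_k-q_k)+\delta_k$. By (5), the tilted second moment of $Q$ is at most
$$
\Big(\sum_{k,k'}A_{kk'}\delta_k\delta_{k'}\Big)^2+4\sum_kq_k\Big(\sum_{k'}A_{kk'}\delta_{k'}\Big)^2+2\sum_{k,k'}A_{kk'}^2q_kq_{k'}\le C(x^4\lambda^4+x^2\lambda^3+s\lambda^2)\le Cs\lambda^2 .
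$$
Similarly, that of $\Lambda$ is at most $C(x^2\lambda^2+\lambda)\le C\lambda$. With (6), this proves (i) and (ii).

For (iii), fix $k\ne k'$ and let $N'$ be the count without these two clusters. Regarding $f$ as a function of the count, $E_{\mathcal G}[(I_k-p)(I_{k'}-p)f]$ equals
$$
p^2(1-p)^2E_{\mathcal G}\big[f(N'+w_k+w_{k'})-f(N'+w_k)-f(N'+w_{k'})+f(N')\big].
$$
Given $\mathcal G$, this depends on $k,k'$ only through $w_k,w_{k'}$. The second difference is at most $16w_kw_{k'}(1+N')^{-3}$ in absolute value. Since $N'$ dominates a binomial variable with parameters $M-2$ and $p$, one has $E_{\mathcal G}(1+N')^{-3}\le C\min(1,\lambda^{-3})$. Now sum over $j$, using $p^2\min(1,\lambda^{-3})\le n^{-2}\min(\lambda,1/\lambda)$. Set $F=0$ at pairs of sizes not attained by distinct clusters. ∎

Next the decomposition is obtained. Let $\Pi$ be the orthogonal projection of $\mathbb R^s$ onto the orthogonal complement of $(\sqrt{\pi_1},\dots,\sqrt{\pi_s})^\intercal$. Let $u_k$ be column $i(k)$ of $\Pi$ divided by $\sqrt{\pi_{i(k)}}$. Then
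$$
\langle u_k,u_{k'}\rangle=\frac{\mathbf 1\{i(k)=i(k')\}}{\pi_{i(k)}}-1,\qquad \sum_kw_ku_k=0,\qquad X^2=\sum_jf_j\Big\|\sum_kw_ku_k(I_{kj}-p_j)\Big\|^2 .
$$
From here on $Q_j$, $U$ and $\Lambda_j$, written without arguments, refer to
$$
A_{kk'}=w_kw_{k'}\langle u_k,u_{k'}\rangle\quad(k\ne k'),\qquad \beta_k=w_k(a_{i(k)}w_k-\bar c).
$$
Here $\sum_k\beta_k=0$, so $\Lambda_j=\sum_k\beta_kI_{kj}$ and $\sum_j\Lambda_j=0$. Put
$$
D_j=\sum_kw_k^2\|u_k\|^2(I_{kj}-p_j)^2,\qquad J=\sum_j\Lambda_jf_j,\qquad \Xi=J+(\bar c-c)(|R|-1).
$$

**Lemma 5.4.** *One has*
$$
X^2-U=\sum_jD_jf_j=cd+(s-1)\Xi+o_P(\sqrt{sK}).\tag{7}
$$
*Moreover, $|E_{\mathcal G}U|\le C\sqrt{sK}\,m^{-1/4}$ and $\|U\|_2\le C\sqrt{sK}$.*

*Proof.* The first equality follows by expanding the squared norm. Since $(I-p)^2=(1-2p)I+p^2$ and $\|u_k\|^2=(s-1)a_{i(k)}$,
$$
\frac{D_j}{s-1}=(1-2p_j)\Lambda_j+\bar c\Big\{N_j-\frac{N_j^2}n+\frac{(N_j-\lambda_j)^2}n\Big\}.
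$$
Multiplying by $f_j$, summing, and using $\sum_j\Lambda_j=0$ gives
$$
\frac{\sum_jD_jf_j}{s-1}=J+\bar c(|R|-1)-2\sum_j\Lambda_j\Big(p_jf_j-\frac1n\Big)+\frac{\bar c}n\sum_j(N_j-\lambda_j)^2f_j .
$$
The last term is $O_P(K/n)$ by Lemma 5.3(ii). In the preceding sum, a term with $\lambda_j\ge1$ equals $p_j\Lambda_jg_j$ and has $L^1$ norm at most $C/n$. A term with $\lambda_j<1$ has $L^1$ norm at most $E|\Lambda_j|/n\le C\lambda_j/n$. The error in (7) is thus $O_P(K/m)$, and (2) applies.

Let $V_w=\sum_{k:w_k=w}w_ku_k$. Then
$$
V_w=n\,\Pi\big(\sqrt{\pi_i}\,\{\mu_i(w)-\mu(w)\}\big)_{i\le s},\qquad\text{so}\qquad \|V_w\|\le Cn\xi e^{-\kappa_0w}.
$$
By Lemma 5.3(iii),
$$
|E_{\mathcal G}U|=\Big|\sum_{w,w'}F(w,w')\langle V_w,V_{w'}\rangle-\sum_kw_k^2\|u_k\|^2F(w_k,w_k)\Big|\le CS\Big(\xi^2+\frac1m\Big).
$$
This is at most $CKm^{-3/4}\le C\sqrt{sK}\,m^{-1/4}$. Finally, $U=\sum_jQ_jg_j+\sum_{\lambda_j\ge1}Q_j/\lambda_j$, so Lemmas 5.2 and 5.3(i) give $\operatorname{Var}_{\mathcal G}U\le CsK$. ∎

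**Lemma 5.5.** *One has $0\le b(\lambda)\le C\min(\lambda,1/\lambda)$, and $\lambda b(\lambda)\to\operatorname{Var}W$ as $\lambda\to\infty$. Also*
$$
E_{\mathcal G}J=-B+O(\xi S+K/n),\qquad \operatorname{Var}_{\mathcal G}J\le CS,\tag{8}
$$
$$
\|\Xi-J\|_2\le C(K/m+K/\sqrt n),\qquad \|\Xi\|_2\le C(S+\sqrt S+K/m).\tag{9}
$$
*If $c>1$, then $b(\lambda)\ge\kappa\min(\lambda,1/\lambda)$ and*
$$
E\Xi\le-\kappa(S+K/m)+o\big(\sqrt S+\sqrt{K/s}\big).\tag{10}
$$

*Proof.* Put $y=1-e^{-x}$. Then $y/c\le\psi_0(x)\le y$ and $|e^{-xw}-e^{-x}|\le wye^{-x}$. For an independent copy $W'$ of $W$,
$$
\psi_1(x)=E\big[(c-W)(e^{-xW}-e^{-x})\big]=\tfrac12E\big[(W-W')(e^{-xW'}-e^{-xW})\big].
$$
Thus $0\le\psi_1(x)\le Cye^{-x}$. If $c>1$, then $\mu$ gives positive mass to $1$ and to some $w_*\ge2$, so $\psi_1(x)\ge\kappa ye^{-x}$. The bounds on $b$ now follow from $dy=e^{-x}dx$ and
$$
\lambda\int_0^1ye^{-\kappa\lambda y}\,dy\asymp\min(\lambda,1/\lambda).\tag{11}
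$$
As $x\to0$, $\psi_0(x)/y\to1$ and $\psi_1(x)/y\to\operatorname{Var}W$. Dominated convergence in the variable $\lambda y$ gives the limit of $\lambda b(\lambda)$.

Fix a category with $p=p_j\le1/2$ and write $\lambda=\lambda_j$. Since $\Lambda_j=0$ when $N_j=0$, one has $\Lambda_jf_j=\int_0^\infty\Lambda_je^{-xN_j}dx$. Therefore
$$
E_{\mathcal G}(\Lambda_jf_j)=\int_0^\infty\mathcal L(x)\sum_k\beta_k\{q_x(w_k)-q_x(1)\}\,dx,
$$
where $\sum_k\beta_k=0$ has been used, and
$$
\mathcal L(x)=\prod_k(1-p+pe^{-xw_k}),\qquad q_x(w)=\frac{pe^{-xw}}{1-p+pe^{-xw}} .
$$
Uniformly in $x$ and $w$, one has $q_x(w)-q_x(1)=p(e^{-xw}-e^{-x})(1+O(p))$. Write the sums over clusters in terms of the $\mu_i$, and replace $\mu_i$ by $\mu$ and $\bar c$ by $c$. Since $\sum_i\pi_ia_i=1$ and $\bar c=c+O(\xi)$, this gives
$$
\sum_k\beta_k\{q_x(w_k)-q_x(1)\}=-\lambda\psi_1(x)+O\big((p+\xi)\lambda ye^{-x}\big),
$$
$$
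-\log\mathcal L(x)=\lambda\psi_0(x)+O\big((p+\xi)\lambda y\big).
$$
Both $-\log\mathcal L(x)$ and $\lambda\psi_0(x)$ are at least $\kappa\lambda y$. Hence $|\mathcal L(x)-e^{-\lambda\psi_0(x)}|\le C(p+\xi)e^{-\kappa\lambda y/2}$, and (11) yields
$$
E_{\mathcal G}(\Lambda_jf_j)=-b(\lambda)+O\big((p+\xi)\min(\lambda,1/\lambda)\big).
$$
This also holds for $p>1/2$, because the left side is then $E_{\mathcal G}(\Lambda_jg_j)=O(1/\lambda)$. Summing over $j$, with $\sum_jp_j\min(\lambda_j,1/\lambda_j)\le K/n$, gives the mean in (8). The variance bound follows from Lemmas 5.2 and 5.3(ii).

Next, $E_{\mathcal G}|R|=\sum_j\{1-(1-p_j)^M\}$. Each summand is increasing and concave in $M$ and vanishes at $M=0$. So $E_{\mathcal G}|R|=r_0(1+O(\xi))$, where $r_0\asymp K$ is the nonrandom value of the sum at $M=nE(1/W)$. Lemma 5.2 gives $E_{\mathcal G}|R|^2\le CK^2$. Since $\bar c$ is $\mathcal G$-measurable, (9) follows from (2), (3), (4) and (8). Equation 4 also gives
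$$
E(\Xi-J)=-e_nE(|R|-1)+o(K/\sqrt n).
$$
Finally, $\Pr(|R|=1\mid\mathcal G)\le(\max_jp_j)^{M-1}\to0$. With $E|R|\asymp K$, this shows that $E(|R|-1)\ge\kappa K$. Now (10) follows from (3) and (8), since $K/\sqrt n\le\sqrt S$ and $K/n=o(\sqrt{K/s})$. ∎

The limit of $U$ is found by Lindeberg's replacement method, as used for multilinear forms by Rotar' (1979).

**Lemma 5.6.** *Suppose that $\Theta\to0$.*

*(i) There are nonrandom integers $d_0\sim(K-1)(s-1)$ with $d/d_0\to1$ in probability.*

*(ii) There is a variable $Q$ with $\|U-Q\|_2=o(\sqrt{sK})$ and $EQ^2\sim2c^2d_0$, such that $Q^2/d_0$ is uniformly integrable. Given $\mathcal G$, it is orthogonal to every function of a single $\epsilon_k$.*

*(iii) Any statistic with $T-d=U/c+o_P(\sqrt{sK})$ is asymptotically $\chi_d^2$ and has an asymptotically uniform $p$-value.*

*Proof.* Put $\lambda_*=\tau/\sqrt\Theta$, $H=\{j:\lambda_j\ge\lambda_*\}$ and $p_H=\sum_{j\in H}p_j$. From the definition of $\Theta$ and (2),
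$$
\frac SK\le\Theta,\qquad \sum_{j\notin H}\min(\lambda_j,1)\le\sqrt\Theta\,K,\qquad 1-p_H\le\frac{\tau K}n\le\max\Big(\frac SK,\frac1{\sqrt m}\Big)\to0 .
$$
Thus $|H|\sim K$ and $E|R\setminus H|=o(K)$. Also $E|H\setminus R|\le Ke^{-\kappa\lambda_*}=o(K)$. This proves (i) with $d_0=(|H|-1)(s-1)$.

Let the coordinates of $\eta(\cdot)\in\mathbb R^{|H|-1}$ form an orthonormal basis of the mean-zero functions in $L^2(\mathbf p)$ that vanish outside $H$. Then
$$
\langle\eta(j),\eta(j')\rangle=\frac{\mathbf 1\{j=j'\in H\}}{p_j}-\frac{\mathbf 1\{j,j'\in H\}}{p_H}.
$$
Define $\eta_k=\eta(\epsilon_k)$ and $Q=n^{-1}\sum_{k,k'}A_{kk'}\langle\eta_k,\eta_{k'}\rangle$. The orthogonality in (ii) holds because $A$ has zero diagonal. A direct calculation gives
$$
U-Q=\sum_jQ_jg_j+\sum_{1\le\lambda_j<\lambda_*}\frac{Q_j}{\lambda_j}+\frac1{np_H}\sum_{k,k'}A_{kk'}\big(\mathbf 1\{\epsilon_k\in H\}-p_H\big)\big(\mathbf 1\{\epsilon_{k'}\in H\}-p_H\big).
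$$
By Lemmas 5.2 and 5.3 and (5), the three terms have conditional variances at most $CsS$, $Cs\sqrt\Theta K$ and $Cs(1-p_H)^2$. Their total conditional mean is $E_{\mathcal G}U$. So $\|U-Q\|_2=o(\sqrt{sK})$.

Given $\mathcal G$, replace the $\eta_k$ one at a time by independent standard normal vectors $\zeta_k$. These have the same mean and covariance. At step $k$, the part of the form that involves index $k$ is $2Z_k$, where
$$
Z_k=n^{-1}\sum_{k'}A_{kk'}\langle\eta'_k,\eta'_{k'}\rangle
$$
and each $\eta'$ is an $\eta$ or a $\zeta$. The relevant moments satisfy
$$
E\|\eta_k\|^4\le\sum_{j\in H}p_j^{-1}\le nS,\qquad E\langle\eta_k,\eta_{k'}\rangle^4\le2\sum_{j\in H}p_j^{-2}\le2n^2K/\lambda_*^2 .
$$
Replacing a vector by a normal one multiplies these bounds by at most $3$. This is because, for positive semidefinite $\mathbf B$,
$$
E(\zeta^\intercal\mathbf B\zeta)^2\le3(\operatorname{tr}\mathbf B)^2\le3E(\eta^\intercal\mathbf B\eta)^2 .
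$$
By (5), $\sum_k(\sum_{k'}A_{kk'}^2)^2\le Cs^2n^3$ and $\sum_{k,k'}A_{kk'}^4\le Cs^3n^2$. Given $\eta_k'$, the summands of $Z_k$ are independent and centered. Hence, with either choice of $\eta'_k$,
$$
\sum_kE_{\mathcal G}Z_k^2\le CsK,\qquad \sum_kE_{\mathcal G}Z_k^4\le C\big(s^2S+s^3K/\lambda_*^2\big)\le C\Theta(sK)^2 .
$$
By Cauchy–Schwarz, $\sum_kE_{\mathcal G}|Z_k|^3\le C\sqrt\Theta\,(sK)^{3/2}$. Taylor's formula then shows that all the replacements together change the characteristic function of $Q/\sqrt{sK}$ at $t$ by at most $C|t|^3\sqrt\Theta$.

The Gaussian form has the same conditional second moment as $Q$, and equals
$$
\Big\|n^{-1/2}\sum_kw_ku_k\otimes\zeta_k\Big\|^2-\frac1n\sum_kw_k^2\|u_k\|^2\|\zeta_k\|^2 .
$$
The two terms have equal means. The second has variance at most $CKs^2/n=o(sK)$. The first is distributed as a sum of $s-1$ independent $\chi^2_{|H|-1}$ variables, weighted by the eigenvalues $\theta_1,\dots,\theta_{s-1}$ of $\Pi\operatorname{diag}(c_i)\Pi$ on the range of $\Pi$. These satisfy
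$$
\sum_h(\theta_h-c)^2\le\sum_i(c_i-c)^2\le Cs\xi^2 .
$$
The Gaussian form is therefore within $o(\sqrt{sK})$ in $L^2$ of a variable distributed as $c(\chi^2_{d_0}-d_0)$. All bounds are uniform on $\Omega_n$. In particular, $EQ^2\sim2c^2d_0$.

Every subsequence has a further subsequence on which $d_0$ is constant or tends to infinity. On it, $Q/(c\sqrt{d_0})$ and $(\chi^2_{d_0}-d_0)/\sqrt{d_0}$ converge to the same continuous law, whose second moment is $2$. Convergence of the second moments gives the uniform integrability in (ii). By (i), the conditional distribution function of $(\chi_d^2-d)/\sqrt{d_0}$ given $d$ converges uniformly, in probability, to that of this law. Since $(T-d)/\sqrt{d_0}$ converges to the same law, (iii) follows. ∎

The three parts of the proposition can now be proved.

**A reduction.** For (a) and (b) it suffices to argue along subsequences, so suppose that $S_0\to0$ or $S_0\ge\kappa$. In the first case, merge all categories with $\lambda_j<1$ into a most probable category. This changes the data with probability at most $S_0$, and changes $K$ and $S_1$ by factors $1+o(1)$. It may thus be assumed that $S_0=0$ or $S_0\ge\kappa$. In both cases $\Delta\to0$ is equivalent to
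$$
S+\sqrt S+K/m=o\big(\sqrt{K/s}\big).\tag{12}
$$

**Part (a).** Here $\Theta\le\Delta\to0$. By (9) and (12), $(s-1)\Xi=o_P(\sqrt{sK})$. The result follows from (7) and Lemma 5.6(iii).

**Part (b).** Put $\delta=S+K/m$ and $\sigma=\sqrt S+\sqrt{K/s}$. Suppose that $X^2/c$ is asymptotically $\chi^2_d$ but (12) fails. Along a subsequence, $\delta+\sqrt S\ge\kappa\sqrt{K/s}$ and one of the following two cases holds.

*Case 1: $\delta\ge\kappa\sigma$.* Let
$$
Z=\frac{U+(s-1)\Xi}{(s-1)\delta},\qquad Z'=\frac{c(\chi_d^2-d)}{(s-1)\delta}.
$$
Both are bounded in $L^2$, by Lemma 5.4, (9) and $Ed\le sK$. By (7) and the assumed approximation, they have a common weak limit along a further subsequence. Their means must then have a common limit. But $EZ'=0$, whereas $EZ\le-\kappa+o(1)$ by Lemma 5.4 and (10). This is a contradiction.

*Case 2: $\delta=o(\sigma)$.* Then $S\ge\kappa K/s$ and $\delta=o(\sqrt S)$. It follows that
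$$
S\to0,\qquad K/m\to0,\qquad K^2/n=(K/s)(K/m)=o(S).
$$
By the reduction $S_0=0$, so there are exactly $K$ categories. Define
$$
J_0=\sum_j\frac{\Lambda_j}{\lambda_j}=\sum_k\beta_k\Big(\frac1{\lambda_{\epsilon_k}}-\frac Kn\Big).
$$
Lemma 5.3(ii) gives $\|J-J_0\|_2\le CS$. With (9), this shows that $\|\Xi-J_0\|_2=o(\sqrt S)$.

Given $\mathcal G$, the terms of the sum over $k$ are independent and centered, and $\operatorname{Var}(1/\lambda_{\epsilon_k})=(S-K^2/n)/n$. With $w_*$ as in the proof of Lemma 5.5, at least one of $|a_i-\bar c|$ and $|a_iw_*-\bar c|$ is at least $a_i/2$. Hence
$$
\sum_k\beta_k^2\ge\kappa\sum_in_i\min\{\mu_i(1),\mu_i(w_*)\}\ge\kappa n .
$$
Consequently,
$$
EJ_0^2\ge\kappa S,\qquad EJ_0^4\le C\Big(S^2+\sum_j\lambda_j^{-3}\Big)\le CS^2 .
$$
Now let
$$
Z=\frac{U+(s-1)J_0}{(s-1)\sqrt S},\qquad Z'=\frac{c(\chi^2_d-d)}{(s-1)\sqrt S}.
$$
As in Case 1, these have a common weak limit along a subsequence. Since $d\le(K-1)(s-1)$, the fourth moments of $Z'$ are bounded. It may further be assumed that $sS/K$ tends to infinity or is bounded.

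If $sS/K\to\infty$, then $U/(s\sqrt S)$ and $Z'$ tend to zero in $L^2$. If $sS/K$ is bounded, then $\Theta\le\tau S/K\to0$. In that case Lemma 5.6(ii) allows $U$ to be replaced by $Q$, which is orthogonal to $J_0$ and satisfies $EQ^2\ge(1+o(1))\,2c^2Ed$.

Either way, $Z^2$ is uniformly integrable and $EZ^2\ge EZ'^2+\kappa-o(1)$. This contradicts the common weak limit and proves (b).

**Part (c).** For fixed $s$, Equations 2, 7, 8 and 9 give
$$
X^2-cd=U-(s-1)B+o(S)+O_P(\sqrt S)+o_P(\sqrt K),\qquad B\asymp S.\tag{13}
$$
By passing to subsequences, assume that $S/\sqrt K$ is bounded or tends to infinity.

If it is bounded, then $\Theta\to0$ and all error terms are $o_P(\sqrt K)$. By Lemma 5.6, $U/(c\sqrt{2d})$ is asymptotically standard normal and $d/\{(s-1)K\}\to1$ in probability. The critical value is $d+\{\Phi^{-1}(1-\alpha)+o_P(1)\}\sqrt{2d}$, and the formula follows.

If $S/\sqrt K\to\infty$, then $(X^2-cd)/\sqrt K\to-\infty$ in probability, while the critical value is $d+O_P(\sqrt K)$. The rejection probability and the stated formula both tend to zero.

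An error of order $n^{-1/2}$ in $c$ adds $O_P(K/\sqrt n)=O_P(\sqrt S)$ to (13), which changes neither argument. ∎

### 5.3 Proof of Proposition 2.2

By Lemma 5.1, the probability that some observed cluster has diameter greater than $L$ is at most $Cne^{-\kappa L}\to0$.

For distinct clusters $k,k'$ of the same chain, let $A'_{kk'}$ be $\|u_k\|^2$ times the number of pairs of observed times, one from each cluster, at distance at most $L$. Set $A'_{kk'}=0$ otherwise. Let $\beta'_k$ be $\|u_k\|^2$ times the number of pairs $(t,t')$ of observed times in chain $i(k)$ with $t$ in cluster $k$ and $|t-t'|\le L$. Then
$$
0\le A'_{kk'}\le Cw_kw_{k'}\gamma_{kk'},\qquad \sum_{k'}A'_{kk'}\le\beta'_k\le CsLw_k .
$$
When all diameters are at most $L$, expanding Equation 1 about $p_j$ gives
$$
\hat D_j=D_j+Q_j(A')-2\,\frac{N_j-\lambda_j}n\,\Lambda_j(\beta')+\frac{(N_j-\lambda_j)^2}{n^2}\sum_k\beta'_k .
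$$
Apply Lemma 5.3(ii) to the coefficients $w_k$ and $\beta'_k/(sL)$. By Cauchy–Schwarz, the last two terms contribute $O_P(sLK/n)$ to $\sum_j\hat D_jf_j$. By (2),
$$
sLK/n=LK/m\le\sqrt{sK}\,L/\sqrt m=o(\sqrt{sK}).
$$

The term $Q_j(A')$ contributes $U(A')$. Using $2w_kw_{k'}\le w_k^2+w_{k'}^2$ and (5),
$$
\sum_{k,k'}A'_{kk'}w_kw_{k'}\le\sum_kw_k^2\beta'_k\le CsLn,\qquad \sum_{k,k'}(A'_{kk'})^2\le Cs^2Ln .
$$
Lemma 5.3(iii) therefore gives $|E_{\mathcal G}U(A')|\le CLS/m=o(\sqrt{sK})$. Since $S/K\le\Theta\to0$, Lemmas 5.2 and 5.3(i) give
$$
\operatorname{Var}_{\mathcal G}U(A')\le C\big(sS+sKL/m\big)=o(sK).
$$

It follows that $\hat cd=\sum_jD_jf_j+o_P(\sqrt{sK})$. The two equalities in (7) now yield
$$
X^2-\hat cd=U+o_P(\sqrt{sK}),\qquad (\hat c-c)d=(s-1)\Xi+o_P(\sqrt{sK}).
$$
By (9), $\Xi=o_P(K)$. Lemma 5.6(i) then shows that $\hat c\to c$ in probability. Hence $X^2/\hat c-d=U/c+o_P(\sqrt{sK})$, and Lemma 5.6(iii) completes the proof. ∎
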